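# A Sharp $d^{2/3}$ Law for the Sampling Error of the Denoising Score Matching Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoising score matching (DSM) loss at a data point is a cheap estimator of local intrinsic dimension (LID), because a few noise samples appear to be enough to evaluate it. On a locally flat $d$-dimensional manifold the loss of one sample is chi-squared, so $m$ samples leave an error of order $\sqrt{d/m}$. At practical noise levels, however, data need not be locally flat.

We determine the worst-case sampling error without geometric assumptions, taking $d$ to be the population value of the optimal loss. For every distribution with finite variance, in any ambient dimension, the mean absolute error over an octave of noise levels is $O(d^{2/3}/\sqrt m)$. An error of $t/\sqrt m$ has probability $O(d/t^{3/2})$. Both bounds are attained up to constants. FLIPD with Rademacher probes has no such guarantee: its sampling error can be of order $d/\sqrt m$ throughout an octave.

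## 1 Introduction

Diffusion models can estimate the LID of data, but the estimators differ widely in cost. The normal bundle method [19] needs at least as many forward passes as there are normal directions. FLIPD [11] differentiates the network. Yeats et al. [23] proposed reading the dimension from the DSM loss itself, and reported accurate estimates of dimensions in the hundreds from eight noise samples.

Their theory concerns the expectation over the noise, at scales where curvature and density variation are negligible. Their image experiments cover a wide range of noise levels, where that assumption cannot be checked. This leaves a question on which the cost advantage depends: *how many noise samples does the DSM loss need when nothing is known about the data?*

The answer does not follow directly from Gaussian concentration. The optimal denoiser can switch abruptly between distant explanations of its input, and then a single bit of the noise decides most of the loss. We measure exactly how often this can happen. Our contributions are as follows:

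- We prove that $m$ samples give mean absolute error $O(d^{2/3}/\sqrt m)$ at a randomly chosen noise level, with a universal constant. Thus the error of even one sample is a vanishing fraction of $d$.
- We construct distributions in ambient dimension at most $d$ that attain this rate, and the corresponding tail bound, for every $m$.
- We give versions for a fixed noise level on a plateau of the loss and for trained models. We also show that the analogous statement fails for FLIPD.

## 2 Background and Related Work

**Parametric LID Estimation.** Leung et al. [13] proved that FLIPD is consistent on smooth submanifolds. Seo et al. [18] study its minimax rate when the score is learned from finitely many data points. We study a different error, which comes from the randomness used to evaluate an estimator and remains when the score is exact.

**Estimation in Gaussian Noise.** The optimal population loss is the minimum mean squared error (MMSE) divided by the noise variance. Its small-noise limit is the MMSE dimension [22], and its integral is a mutual information [8]. Venkat and Weissman [21] proved a pathwise form of the latter identity, which we use in Lemma A.3. Their identity concerns the error integrated over noise levels, whereas we need the error at one level.

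**Concentration in Bayesian Inference.** The closest earlier results concern the overlap between a signal with $n$ bounded entries and a posterior sample. After averaging over a signal-to-noise ratio, the normalized overlap has mean-square fluctuation $O(n^{-1/3})$ in the scalar setting of Barbier and Macris [3]. This is an unnormalized fluctuation of $n^{5/6}$. Barbier [2] treats matrix overlaps, and Chen and Issa [4] prove concentration wherever the limiting free energy is differentiable.

We take from this literature the idea of averaging over the noise level and passing through the free energy. Those results allow more general observations and center at the population mean, but they require concentration of the free energy. We center at the loss of the individual data point, allow any prior with finite variance, replace $n$ by $d$, and obtain the sharp tail.

**Sharp Thresholds.** Abrupt decoding transitions are well known for codes [20] and in all-or-nothing estimation [17]. Our lower bound staggers many such transitions by giving blocks different amplitudes, as in the power allocation of superposition codes [10].

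## 3 The Sampling Error of the Denoising Loss

Let $X\sim\mu$ be a random vector in $\mathbb R^n$ with finite second moment, and let $\epsilon\sim\mathcal N(0,I)$ be independent of it. The optimal noise predictor is $\epsilon^*(y,\sigma)=\mathbb E[\epsilon\mid X+\sigma\epsilon=y]$. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

**Definition 3.1 (Sampled Loss).** The loss of one noise sample is
$$\ell(x,\sigma,\epsilon)=\|\epsilon-\epsilon^*(x+\sigma\epsilon,\sigma)\|^2 .$$
Let $\mathcal L(x,\sigma)$ and $S(x,\sigma)$ be its mean and standard deviation over $\epsilon$. Let $\widehat{\mathcal L}_m(x,\sigma)$ be its average over $m$ independent samples. The *effective dimension* is $D(\sigma)=\mathbb E\,\mathcal L(X,\sigma)$.

Here $\mathcal L$ is the LID estimator of [23] for the optimal model, and $\widehat{\mathcal L}_m$ is what one computes. We always have $D(\sigma)\le n$. In the flat, constant-density setting of [23], $D$ is the manifold dimension $d$ and $S=\sqrt{2d}$.

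**Definition 3.2 (Random Noise Level).** Fix $\sigma_0>0$. Unless stated otherwise, $\log\sigma$ is uniform on $[\log\sigma_0,\log 2\sigma_0]$ and independent of the data and the noise. All $m$ samples use the same $\sigma$. We omit the arguments $(X,\sigma)$.

**Theorem 3.3 (Sampling Error Upper Bound).** For every $\mu$, every $\sigma_0$ and every $t\ge1$ (proof in Appendix A.3),
$$\mathbb E\min\left\{1,\frac{S^2}{t^2}\right\}\le \frac{C\,D(4\sigma_0)}{t^{3/2}} .$$

**Corollary 3.4 (Error with $m$ Samples).** Let $d\ge\max\{1,D(4\sigma_0)\}$. For all $m\ge1$ and $t\ge1$ (proof in Appendix A.4),
$$\mathbb P\left(|\widehat{\mathcal L}_m-\mathcal L|\ge \frac{t}{\sqrt m}\right)\le \frac{Cd}{t^{3/2}},\qquad\quad \mathbb E|\widehat{\mathcal L}_m-\mathcal L|\le \frac{Cd^{2/3}}{\sqrt m}.$$

The size of the loss therefore controls its own sampling error. Curvature, thickness, diameter and ambient dimension play no further role.

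**Theorem 3.5 (Tightness).** Let $d$ be sufficiently large and $d^{2/3}\le t\le d$. There is a finitely supported distribution in dimension $n\le d$ such that, for every $m\ge 1$ (proof in Appendix B.1),
$$\mathbb P\left(|\widehat{\mathcal L}_m-\mathcal L|\ge \frac{ct}{\sqrt m}\right)\ge \frac{cd}{t^{3/2}} .$$
For $t=d$, this distribution also has $S(x,\sigma_0)\ge cd$ at every data point.

Taking $t=d^{2/3}$ shows that the worst-case mean absolute error has exact order $d^{2/3}/\sqrt m$. Taking $t=d$ shows that the upper bound cannot hold at every individual noise level.

**Remark 3.6 (All Noise Levels at Once).** Summing Theorem 3.3 over octaves gives, for $t\ge1$ (proof in Appendix A.4),
$$\int_{\sigma_0}^\infty \mathbb P\big(S(X,\sigma)\ge t\big)\,\frac{d\sigma}{\sigma}\le \frac{C\,I(X;X+\sigma_0\epsilon)}{t^{3/2}} .$$
For discrete data, the integral over all $\sigma>0$ is therefore at most $C\,H(X)/t^{3/2}$, where $H$ is Shannon entropy.

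### 3.1 Connection with Plateaus of the Loss

One would usually read the dimension from a noise level where the population loss is flat. At such a level the single-sample bound holds without randomizing $\sigma$.

**Proposition 3.7 (Fixed Noise Level).** Fix $\sigma$ with $d=D(\sigma)\ge1$, and let $\sigma'=\sigma/\sqrt{1+d^{-1/3}}$. If $D(\sigma')\ge d-\xi d^{2/3}$ for some $\xi\ge0$, then (proof in Appendix A.5)
$$\mathbb E|\widehat{\mathcal L}_1-\mathcal L|\le 11(1+\xi)\,d^{2/3}.$$

The hypothesis involves only two values of the population loss.

### 3.2 Connection with Trained Models

**Proposition 3.8 (Imperfect Score).** In the setting of Corollary 3.4, let $\epsilon_\theta$ be a model whose expected loss, averaged over $X$ and $\sigma$, exceeds the optimum by $\Delta$. Its $m$-sample loss $\widehat{\mathcal L}^{\,\theta}_m$ satisfies (proof in Appendix A.6)
$$\mathbb E|\widehat{\mathcal L}^{\,\theta}_m-\mathcal L|\le \frac{Cd^{2/3}}{\sqrt m}+\Delta+6d^{1/4}\sqrt\Delta .$$

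The single-sample rate thus survives an excess loss of order $d^{2/3}$, with no smoothness assumption on the network.

### 3.3 Connection with FLIPD

Let $p_\sigma$ be the density of $X+\sigma\epsilon$. With the exact score, FLIPD at a clean point $x$ is
$$n+\sigma^2\operatorname{tr}\nabla^2\log p_\sigma(x)+\sigma^2\|\nabla\log p_\sigma(x)\|^2 .$$
In [23] the trace is replaced by an average of $v^\top\nabla^2\log p_\sigma(x)\,v$ over Rademacher probes $v$, following Hutchinson [9].

**Proposition 3.9 (FLIPD Sampling Error).** For every sufficiently large $n$, there is a distribution on $\mathbb R^n$ with the following property (proof in Appendix B.2). At $99\%$ of the data, for every $\sigma\in[\sigma_0,2\sigma_0]$ and every $m$, the $m$-probe estimate differs from FLIPD by at least $cn/\sqrt m$ with probability at least $c$.

On the same data, Corollary 3.4 bounds the mean absolute sampling error of the DSM loss by $Cn^{2/3}/\sqrt m$.

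## 4 Discussion

**The Exponent $2/3$.** Along a Brownian coupling of the noise levels, averaging the loss over a window of relative width $\delta$ reduces its fluctuation to $\sqrt{d/\delta}$ and changes its value by about $\delta d$. These balance at $\delta=d^{-1/3}$, as in cube-root asymptotics [12]. The first estimate uses concentration of an *increment* of the free energy. Concentrating the two endpoints separately would give $\sqrt d/\delta$, and hence only $d^{3/4}$. The extremal distribution has about $d^{1/3}$ transitions, each of height $d^{2/3}$ and width $d^{-1/3}$.

**Number of Forward Passes.** In the worst case, mean absolute error $u$ requires $m\asymp\max\{1,d^{4/3}/u^2\}$ samples, compared with $\max\{1,d/u^2\}$ on a flat manifold. One sample achieves any fixed relative accuracy once $d$ is large. Accuracy $\pm1$ can require order $d^{4/3}$ samples.

**Limitations.** We bound the distance to $\mathcal L(x,\sigma)$. Whether $\mathcal L$ equals a geometric dimension is a separate question. The constants are not optimized and we report no experiments, so the results do not certify a particular choice such as $m=8$. We do not know whether the tail bound strengthens to $\mathbb E S^{3/2}\le Cd$.

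## 5 Conclusion

At most noise levels, the optimal DSM loss can be evaluated to small relative error from very few samples, whatever the geometry of the data. The worst-case error has exact order $d^{2/3}/\sqrt m$. This is larger than the flat-manifold rate, but smaller than the error that FLIPD with Rademacher probes can incur.

## Appendix A: Proofs

**Definition A.1 (Observation Process).** We couple all noise levels as in stochastic localization [6, 7].

- $B$: a standard Brownian motion in $\mathbb R^n$, independent of $X$.
- $Y_s=sX+B_s$: the observation at time $s=\sigma^{-2}$, with filtration $\mathcal F_s$.
- $M_s$, $A_s$: the mean and covariance of $X$ given $\mathcal F_s$. The posterior is proportional to $e^{Y_s\cdot u-s\|u\|^2/2}\mu(du)$.
- $\lambda_s$: the largest eigenvalue of $A_s$.
- $e_s=\|X-M_s\|^2$ and $R(s)=\mathbb E e_s$.

Since $Y_s/s$ is $X$ plus Gaussian noise of scale $\sigma$, the pair $(X,\ell(X,\sigma,\epsilon))$ has the law of $(X,se_s)$. In particular, $D(\sigma)=sR(s)$.

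We use two standard facts from filtering [14, Chapters 7–8]. The process $\widetilde B_s=Y_s-\int_0^sM_r\,dr$ is an $\mathcal F$-Brownian motion. Also, $M$ is a square-integrable martingale with $dM_s=A_s\,d\widetilde B_s$. Hence, for $0<a<b$,
$$R(a)-R(b)=\mathbb E\|M_b-M_a\|^2=\int_a^b\mathbb E\operatorname{tr}A_s^2\,ds. \tag{1}$$
Expanding the square gives
$$e_a-e_b=\|M_b-M_a\|^2+2(M_b-M_a)\cdot(X-M_b). \tag{2}$$

### A.1 Two Bounds for Time Averages

**Lemma A.2 (Adapted Directions).** If $H$ is progressively measurable for $\mathcal F$ and square-integrable on $[a,b]$, then
$$\mathbb E\left(\int_a^bH_r\cdot(X-M_r)\,dr\right)^2\le4\int_a^b\mathbb E\|H_r\|^2dr .$$

*Proof.* We have $(X-M_r)\,dr=d\widetilde B_r-dB_r$. For simple bounded $H$, the integral is therefore $\int H\cdot d\widetilde B-\int H\cdot dB$. Apply the Itô isometry to the first term in $\mathcal F$, and to the second in the larger filtration generated by $X$ and $B$. Approximation and Fatou's lemma give the general case. ∎

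**Lemma A.3 (Window Averages).** For $0<a<b$,
$$\mathbb E\operatorname{Var}\left(\int_a^be_r\,dr\,\Big|\,X\right)\le 8a\big(R(a)-R(b)\big)+16(b-a)R(a).$$

*Proof.* Condition on $X=x$, write $\mathbb E_x$ for the conditional expectation, and set
$$\varphi_s(y)=\log\int e^{y\cdot(u-x)-s\|u-x\|^2/2}\mu(du).$$
Then $\nabla\varphi_s(B_s)=M_s-x$ and $\partial_s\varphi+\frac12\operatorname{tr}\nabla^2\varphi=-\frac12\|\nabla\varphi\|^2$. Itô's formula gives the identity of [21]:
$$\frac12\int_a^be_r\,dr=\int_a^b(M_r-x)\cdot dB_r-J,\qquad J=\varphi_b(B_b)-\varphi_a(B_a).$$
The stochastic integral has variance $\int_a^b\mathbb E_xe_r\,dr$.

View $J$ as a function of the independent Gaussian vectors $B_a$ and $B_b-B_a$. Its gradients in these variables are $M_b-M_a$ and $M_b-x$. The Gaussian Poincaré inequality [5], $\operatorname{Var}f(\epsilon)\le\mathbb E\|\nabla f(\epsilon)\|^2$, gives
$$\operatorname{Var}_xJ\le a\,\mathbb E_x\|M_b-M_a\|^2+(b-a)\,\mathbb E_xe_b .$$
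The variance of $\int_a^b e_r\,dr$ is at most $8$ times the sum of these two variances. Average over $x$, and use (1) and the monotonicity of $R$. ∎

### A.2 The Error Rarely Rebounds

To pass from window averages to a single time, we need $e_s$ to be nearly decreasing along each path. The next lemma controls the second moment of its increases by the first moment of its net decrease.

**Lemma A.4 (Rebound Inequality).** For $0<a<b$,
$$\int_a^b\mathbb E\,(e_s-e_a)_+^2\,ds\le C\big(R(a)-R(b)\big).$$

*Proof.* Put $\Omega=R(a)-R(b)$. Let $w_s=M_s-M_a$ for $s\ge a$, and $w_s=0$ for all real $s<a$. By (2), for $s\ge a$,
$$Z_s:=e_s-e_a=-2(X-M_s)\cdot w_s-\|w_s\|^2 .$$

**1. Large Posterior Variance.** On the event $\{\|w_s\|^2<16\lambda_s\}$,
$$\mathbb E[(Z_s)_+^2\mid\mathcal F_s]\le4\lambda_s\|w_s\|^2\le64\operatorname{tr}A_s^2 .$$
By (1), this event contributes at most $64\Omega$ to the integral.

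**2. Splitting $\Omega$ Across Scales.** We use a dyadic truncation of the kind used for Sobolev inequalities [1]. For $\rho\in\{2^j:j\in\mathbb Z\}$, define
$$g_\rho(r)=\min\{(r-\rho)_+,\rho\},\qquad \Phi_\rho(w)=\int_0^{\|w\|}g_\rho(r)\,dr,\qquad \Omega_\rho=\mathbb E\,\Phi_\rho(w_b).$$
Since $\sum_\rho g_\rho(r)=r$, equation (1) gives $\sum_\rho\Omega_\rho=\Omega/2$.

Fix $\rho$ and put $h_s=\nabla\Phi_\rho(w_s)$, so that $\|h_s\|\le\rho$. Both $g_\rho'$ and $g_\rho(r)/r$ lie in $[0,1]$, so $\Phi_\rho$ is convex with a $1$-Lipschitz gradient. Any such function satisfies [16, Theorem 2.1.5]
$$\tfrac12\|\nabla\Phi(w')-\nabla\Phi(w)\|^2\le\Phi(w')-\Phi(w)-\nabla\Phi(w)\cdot(w'-w).$$
Take $w'=w_s$ and $w=w_{s-\eta}$, where $\eta>0$. The last term has mean zero by the martingale property. The function $f(s)=\mathbb E\Phi_\rho(w_s)$ is nondecreasing and vanishes for $s\le a$. Therefore
$$\int_a^b\mathbb E\|h_s-h_{s-\eta}\|^2ds\le2\int_{b-\eta}^bf(s)\,ds\le2\eta\,\Omega_\rho. \tag{3}$$

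**3. Directions Known in Advance.** Let $0<\eta<s$, and let $v$ be bounded and $\mathcal F_{s-\eta}$-measurable. Put $\zeta=v\cdot(B_s-B_{s-\eta})/\eta$. Then $v\cdot X+\zeta=v\cdot(Y_s-Y_{s-\eta})/\eta$ is $\mathcal F_s$-measurable, so
$$(X-M_s)\cdot v=\mathbb E[\zeta\mid\mathcal F_s]-\zeta .$$
Given $v$, the variable $\zeta$ is centered Gaussian with variance $\|v\|^2/\eta$. Hence
$$\mathbb E\big((X-M_s)\cdot v\big)^4\le16\,\mathbb E\zeta^4=48\,\mathbb E\|v\|^4/\eta^2. \tag{4}$$

For $k\ge0$, set $\eta_k=2^k/\rho^2$ and $v_{k,s}=h_{s-\eta_k}-h_{s-2\eta_k}$. This vector has norm at most $2\rho$, and it vanishes unless $s-\eta_k>a$. By (4) and (3),
$$\int_a^b\mathbb E\big((X-M_s)\cdot v_{k,s}\big)^4ds\le\frac{48\cdot4\rho^2\cdot2\eta_k\Omega_\rho}{\eta_k^2}=384\cdot2^{-k}\rho^4\Omega_\rho .$$
The vectors $v_{k,s}$ sum over $k$ to $h_{s-\eta_0}$. By Minkowski's inequality in $L^4$, the variable $Q_s=(X-M_s)\cdot h_{s-\eta_0}$ satisfies
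$$\int_a^b\mathbb E\,Q_s^4\,ds\le C\rho^4\Omega_\rho. \tag{5}$$

**4. Small Posterior Variance.** Consider the $\mathcal F_s$-measurable event
$$E_{\rho,s}=\{2\rho\le\|w_s\|<4\rho,\ \ 16\lambda_s\le\|w_s\|^2\}.$$
On this event, $\lambda_s\le\rho^2$ and $h_s=\rho w_s/\|w_s\|$. Put $P_s=(X-M_s)\cdot(h_s-h_{s-\eta_0})$. Using $q-\rho^2\le q^2/(4\rho^2)$, we obtain on $E_{\rho,s}$
$$(Z_s)_+\le8\big(|(X-M_s)\cdot h_s|-\rho^2\big)_+\le8|P_s|+2Q_s^2/\rho^2 .$$
Conditioning on $\mathcal F_s$ gives
$$\mathbb E[P_s^2;E_{\rho,s}]\le\rho^2\,\mathbb E\|h_s-h_{s-\eta_0}\|^2 ,$$
which integrates to at most $2\Omega_\rho$ by (3). Together with (5), this yields
$$\int_a^b\mathbb E[(Z_s)_+^2;E_{\rho,s}]\,ds\le C\Omega_\rho .$$
Sum over $\rho$ and add Step 1. The only remaining case is $w_s=0$, where $Z_s=0$. ∎

### A.3 Proof of Theorem 3.3: Sampling Error Upper Bound

*Proof.* Rescale the data so that $\sigma_0=1/2$. Then $s=\sigma^{-2}$ has density at most $1$ on $[1,4]$. Put $R_0=R(1/4)=4D(4\sigma_0)$, and let $0<\delta\le1/2$. Since $R$ is nonnegative and nonincreasing,
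$$\int_{1/2}^\infty\big(R(r)-R(r+\delta)\big)\,dr\le\delta R_0. \tag{6}$$

**1. Bracketing by Window Averages.** For $s\in[1,4]$, define
$$e_s^-=\frac1\delta\int_{s-\delta}^se_r\,dr,\qquad G_s^-=\frac1\delta\int_{s-\delta}^s(e_s-e_r)_+\,dr,$$
$$e_s^+=\frac1\delta\int_s^{s+\delta}e_r\,dr,\qquad G_s^+=\frac1\delta\int_s^{s+\delta}(e_r-e_s)_+\,dr .$$
Then
$$e_s^+-G_s^+\le e_s\le e_s^-+G_s^-. \tag{7}$$
For either sign, Jensen's inequality, Fubini's theorem, Lemma A.4 and (6) give
$$\int_1^4\mathbb E(G_s^\pm)^2ds\le\frac1\delta\int_{1/2}^4\int_a^{a+\delta}\mathbb E(e_r-e_a)_+^2\,dr\,da\le CR_0. \tag{8}$$
Write $\bar e_s^{\,\pm}=\mathbb E[e_s^\pm\mid X]$. Lemma A.3 and (6) give
$$\int_1^4\mathbb E(e_s^\pm-\bar e_s^{\,\pm})^2ds\le\frac{32\delta R_0+48\delta R_0}{\delta^2}=\frac{80R_0}{\delta}. \tag{9}$$

**2. The Gap Between the Windows.** Put $H_r=M_r-M_{r-\delta}$. By (2), $e_s^--e_s^+=U_s+N_s$, where
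$$U_s=\frac1\delta\int_s^{s+\delta}\|H_r\|^2dr,\qquad N_s=\frac2\delta\int_s^{s+\delta}H_r\cdot(X-M_r)\,dr .$$
Lemma A.2 gives $\mathbb EN_s^2\le16\,\mathbb EU_s/\delta$. By (1) and (6),
$$\int_1^4\mathbb EU_s\,ds\le\delta R_0,\qquad\int_1^4\mathbb EN_s^2\,ds\le16R_0. \tag{10}$$

**3. Choosing the Window.** Subtract $\bar e_s^{\,+}$ in (7), and use $\bar e_s^{\,-}-\bar e_s^{\,+}=\mathbb E[U_s+N_s\mid X]$. This gives $|e_s-\bar e_s^{\,+}|\le\alpha_s+W_s$, where $\alpha_s=\mathbb E[U_s\mid X]$ and
$$W_s=|\mathbb E[N_s\mid X]|+|e_s^--\bar e_s^{\,-}|+|e_s^+-\bar e_s^{\,+}|+G_s^-+G_s^+ .$$
Put $\beta_s=\mathbb E[W_s^2\mid X]^{1/2}$. Both $\alpha_s$ and $\bar e_s^{\,+}$ are functions of $X$, so
$$S(X,\sigma)=s\operatorname{Var}(e_s\mid X)^{1/2}\le4(\alpha_s+\beta_s)\le8\max\{\alpha_s,\beta_s\}.$$
Since $\min\{1,z^2\}\le\min\{z,z^2\}$ for $z\ge0$, estimates (8)–(10) yield
$$\mathbb E\min\left\{1,\frac{S^2}{t^2}\right\}\le\int_1^4\mathbb E\left[\frac{8\alpha_s}t+\frac{64\beta_s^2}{t^2}\right]ds\le CR_0\left(\frac\delta t+\frac1{\delta t^2}\right).$$
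Take $\delta=1/(2\sqrt t)$. ∎

### A.4 Proof of Corollary 3.4 and Remark 3.6

*Proof.* Given $(X,\sigma)$, the error $\widehat{\mathcal L}_m-\mathcal L$ is centered with variance $S^2/m$. By Chebyshev's inequality, its absolute value reaches $t/\sqrt m$ with probability at most $\min\{1,S^2/t^2\}$. This proves the tail bound.

Theorem 3.3 also gives $\mathbb P(S\ge t)\le CD(4\sigma_0)t^{-3/2}$ for $t\ge1$. Therefore
$$\sqrt m\;\mathbb E|\widehat{\mathcal L}_m-\mathcal L|\le\mathbb ES\le d^{2/3}+\int_{d^{2/3}}^\infty Cd\,t^{-3/2}dt\le Cd^{2/3}.$$

For the remark, apply the bound on $\mathbb P(S\ge t)$ with $\sigma_j=2^j\sigma_0$ in place of $\sigma_0$, for each $j\ge0$. The function $\sigma^2D(\sigma)$ is nondecreasing, so $D(4\sigma_j)\le4D(\sigma)$ on $[4\sigma_j,8\sigma_j]$. Thus
$$\sum_{j\ge0}D(4\sigma_j)\le C\int_{\sigma_0}^\infty D(\sigma)\frac{d\sigma}\sigma=\frac C2\int_0^{\sigma_0^{-2}}R(s)\,ds=C\,I(X;X+\sigma_0\epsilon).$$
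The last equality is the I-MMSE identity [8]. ∎

### A.5 Proof of Proposition 3.7: Fixed Noise Level

*Proof.* Rescale so that $\sigma=1$, and put $\delta=d^{-1/3}$. The hypothesis gives
$$\omega:=R(1)-R(1+\delta)\le d-\frac{d-\xi\delta d}{1+\delta}\le(1+\xi)\delta d .$$
By (2), $e_1=e_1^++U_1+N_1$, where $U_1$ and $N_1$ are defined as in Appendix A.3 but with $H_r=M_r-M_1$. By (1) and Lemma A.2, $\mathbb EU_1\le\omega$ and $\mathbb EN_1^2\le16\omega/\delta$. Center each term given $X$ and apply Lemma A.3:
$$\mathbb E\big|e_1-\mathbb E[e_1\mid X]\big|\le\frac{\sqrt{8\omega+16\delta d}}\delta+2\omega+4\sqrt{\frac\omega\delta}\le(5+2+4)(1+\xi)d^{2/3}.\qquad∎$$

### A.6 Proof of Proposition 3.8: Imperfect Score

*Proof.* Use the scaling of Appendix A.3. The vector $V=\epsilon^*-\epsilon_\theta$ is a function of $\sigma$ and the noisy input, and $\mathbb E\|V\|^2=\Delta$ by orthogonality. On a common noise sample, the two losses differ by
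$$\|V\|^2+2(\epsilon-\epsilon^*)\cdot V .$$
Given $\sigma$ and the input, $\epsilon-\epsilon^*$ is centered with covariance $sA_s$. The mean absolute difference of the losses is therefore at most $\Delta+2\sqrt{\Delta\,\mathbb E[s\lambda_s]}$.

By (1), $\mathbb E[s\lambda_s]\le4\sqrt{R_0}\le8\sqrt d$. Average over the $m$ samples and add the bound of Corollary 3.4. ∎

## Appendix B: Examples with Large Sampling Error

In both examples we rescale so that $\sigma_0=1$. We use the following fact. Let $T$ be a sum of independent centered variables bounded in absolute value by $b$, with total variance $\nu\ge c\,b^2$. Then $\mathbb ET^4\le3\nu^2+b^2\nu\le C\nu^2$, so the Paley–Zygmund inequality gives
$$\mathbb P\big(|T|\ge\sqrt\nu/2\big)\ge c. \tag{11}$$

### B.1 Proof of Theorem 3.5: Tightness

*Proof.* **1. One Block.** Let $p$ be a large integer. The Gilbert–Varshamov bound for linear codes [15] provides a set $\mathcal C\subset\{\pm1\}^p$ that is closed under coordinatewise multiplication, has minimum Hamming distance at least $p/4$, and satisfies $|\mathcal C|-1\ge e^{p/10}$.

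Consider data uniform on $a\mathcal C$, and put $\gamma=a/\sigma$. By symmetry, the law of $\ell$ is the same at every data point. We may therefore take the codeword $\mathbf 1=(1,\dots,1)$. The posterior log-odds against this codeword are
$$\Lambda(\gamma,\epsilon)=\log\sum_{z\in\mathcal C\setminus\{\mathbf 1\}}\exp\left(\gamma\,\epsilon\cdot(z-\mathbf 1)-\frac{\gamma^2}2\|z-\mathbf 1\|^2\right).$$
Let $q=1/(1+e^{-\Lambda})$ be the posterior mass of the other codewords. Each of them satisfies $p\le\|z-\mathbf 1\|^2\le4p$ and $(\mathbf 1-z)\cdot\mathbf 1\ge p/2$. Projecting the denoising error onto $\mathbf 1$ gives a lower bound, and the triangle inequality gives an upper bound:
$$\gamma^2pq^2/4\le\ell\le4\gamma^2pq^2. \tag{12}$$

**2. Locating the Transition.** For large $p$, the event $\mathcal G=\{\|\epsilon\|\le2\sqrt p\}$ has probability at least $0.99$. On $\mathcal G$,
$$p\left(\tfrac1{10}-4\gamma-2\gamma^2\right)\le\Lambda\le p\left(\log2+4\gamma-\tfrac12\gamma^2\right).$$
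So on $\mathcal G$ we have $\Lambda>0$ at $\gamma=1/50$ and $\Lambda<0$ at $\gamma=10$.

For $r>0$, adding $r\mathbf 1/\sqrt p$ to $\epsilon$ lowers $\Lambda$ by at least $r\gamma\sqrt p/2$. In particular $\mathbb P(\Lambda=0)=0$, so $\mathbb P(\Lambda>0)$ is continuous in $\gamma$. Choose $\gamma_*\in[1/50,10]$ at which this probability equals $1/2$.

**3. Width of the Transition.** A unit translate of a set of Gaussian measure $1/2$ has measure at least $1/(4e)$. This follows from Cauchy–Schwarz, since the likelihood ratio has second moment $e$. Translating by $\pm\mathbf 1/\sqrt p$ shows that each of the events
$$\{\Lambda(\gamma_*,\epsilon)\ge\sqrt p/100\},\qquad\{\Lambda(\gamma_*,\epsilon)\le-\sqrt p/100\}$$
has probability at least $1/(4e)$.

On $\mathcal G$ we have $|\partial_\gamma\Lambda|\le48p$ for $0<\gamma\le11$. Put $\kappa=10^{-6}$ and suppose that $|\log(\gamma/\gamma_*)|\le\kappa/\sqrt p$. Then $|\gamma-\gamma_*|\le10^{-4}/\sqrt p$. Hence each of the events $\{\Lambda(\gamma,\epsilon)\ge\sqrt p/200\}$ and $\{\Lambda(\gamma,\epsilon)\le-\sqrt p/200\}$ has probability at least $0.08$.

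By (12), for large $p$ these events imply $\ell\ge\gamma^2p/16$ and $\ell\le\gamma^2p/32$, respectively. Therefore
$$\operatorname{Var}_\epsilon\ell\ge cp^2\qquad\text{whenever }|\log(\gamma/\gamma_*)|\le\kappa/\sqrt p. \tag{13}$$

**4. Staggering the Blocks.** Set $p=\lfloor t\rfloor$ and $K=\lfloor\min\{d/p,\sqrt p\}\rfloor$. Since $d^{2/3}\le t\le d$, we have $K\ge1$ and $K\ge cd/t$.

Let $X$ consist of $K$ independent blocks, where block $k\in\{1,\dots,K\}$ is uniform on $a_k\mathcal C$ with $a_k=\gamma_*e^{k\kappa/\sqrt p}\le20$. The ambient dimension is $Kp\le d$. Given $(X,\sigma)$, the loss is a sum of independent block losses, each lying in $[0,1600p]$ by (12).

If $0\le\log\sigma\le K\kappa/\sqrt p$, some block satisfies (13), so $S(x,\sigma)\ge cp$ at every data point. This range contains $\sigma_0$, lies in $[1,2]$, and has probability
$$\frac{K\kappa}{\sqrt p\,\log2}\ge\frac{cd}{t^{3/2}} .$$
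On this range, apply (11) to the $mK$ centered block losses. It gives $|\widehat{\mathcal L}_m-\mathcal L|\ge ct/\sqrt m$ with conditional probability at least $c$. ∎

### B.2 Proof of Proposition 3.9: FLIPD Sampling Error

*Proof.* Put $p=n-2$ and $r=\sqrt{p/20}$. Spread mass $0.99$ uniformly over the cube $\{0\}^2\times\{\pm1\}^p$. Give mass $0.005$ to each of the two points $\pm(r,r,0,\dots,0)$.

Fix a cube point $x$ and $s=\sigma^{-2}\in[1/4,1]$. Let $\pi$ be the posterior at input $x$, which is proportional to $e^{-s\|u-x\|^2/2}\mu(du)$. Since $\log\cosh s\le0.44s$ on $[0,1]$, the cube has unnormalized weight
$$0.99\,(e^{-s}\cosh s)^p\le e^{-0.56sp}.$$
Each of the other two points has unnormalized weight $0.005\,e^{-0.55sp}$. Thus $\pi$ is uniform on those two points, up to mass exponentially small in $p$.

Let $A$ be the covariance of $\pi$. Differentiating $\log p_\sigma$ gives $\sigma^2\nabla^2\log p_\sigma(x)=sA-I$. Since $\|v\|^2=n$, the error of one probe is $s(v^\top Av-\operatorname{tr}A)$.

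On the support of $\mu$ we have $|v\cdot u|\le p$. Hence, uniformly in $v$, $x$ and $s$,
$$v^\top Av=\operatorname{Var}_\pi(v\cdot u)=r^2(v_1+v_2)^2+o(1).$$
Averaging over $v$ gives $\operatorname{tr}A=2r^2+o(1)$. The error of one probe is therefore
$$\frac{sp}{10}\,v_1v_2+o(1).$$
This error is centered, and for large $n$ its absolute value lies between $n/50$ and $n$. Applying (11) to the sum over $m$ probes proves the claim. ∎
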